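# A Short Proof of the Distortion Bound for Multi-Principal Assistance Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-principal assistance game, a robot chooses one of $M$ arms on behalf of $N$ strategic humans after watching their demonstrations. Fickinger, Zhuang, Hadfield-Menell and Russell (2020) state that shared control lets the robot achieve distortion $O(\sqrt{M\log M})$. Their route is to elicit rankings and then apply a theorem on ordinal voting. We give a direct proof in the same model, using a simpler mechanism. The proof consists of one exchange inequality and the product of two bounds, and it improves the distortion to $2\sqrt M$, in dominant strategies. We also give a short proof of the $O(\sqrt{M\log M})$ bound for the original mechanism, at every equilibrium in which the humans do not react to one another's demonstrations. An example shows that some such restriction is necessary for that mechanism.

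## 1. Introduction

An AI system that serves several people has to learn what each of them wants, and each of them has a reason to shape what it learns. Fickinger et al. (2020a) formalize this tension as a *multi-principal assistance game*. They observe that a demonstration, unlike a ballot, has consequences for the person who gives it. A robot that decides which demonstrations are carried out can therefore reward informative behavior.

Their main welfare guarantee, Theorem 9, says that such a robot can come within a factor $O(\sqrt{M\log M})$ of the optimal social welfare when the humans best-respond. The simplest route to it that we know is the one they indicate, which has two parts. The first is to show that, in an $N$-player game with random stopping, each human demonstrates all the arms in order of preference. The second is the analysis of the harmonic voting rule by Boutilier et al. (2015), which bounds rewards by reciprocal ranks, normalizes by a harmonic sum, and splits into cases according to the score of the best arm.

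We begin by showing that one inequality can do the work of the incentive argument and the ranks together. In our *urn mechanism*, a single random human names $M$ arms, and repeating an arm has diminishing returns. Because she cannot gain by moving one request, every arm is finally chosen with probability at least half of her reward for it. The theorem follows in two lines. There is no interaction between humans to analyze, no stopping rule, no ranking and no logarithm. Appendix A is the entire proof and uses no outside result.

We then turn to the original mechanism, for readers who take the theorem to be about that particular algorithm. Here the first part of the known route fails, because demonstrating a complete ranking need not be a best response. A local exchange argument proves the bound anyway, without determining how the humans play.

### 1.1. Related Work

**Value Alignment.** Assistance games were introduced by Hadfield-Menell et al. (2016). The theorem studied here appears in Fickinger et al. (2020a) and again as Proposition 5 of Fickinger et al. (2020b), where the algorithm is printed in full. The versions available to us contain no written proof, so our comparison is with the argument that they outline. The idea of withholding execution from repeated requests is theirs.

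**Voting Theory.** Distortion is due to Procaccia and Rosenschein (2006). From Boutilier et al. (2015) we borrow the idea of balancing an informative lottery against the uniform one and, in Appendix B, the bound of a reward by its reciprocal rank. Bhaskar et al. (2018) show that $\Theta(\sqrt{M\log M})$ is optimal for truthful ordinal rules. Ebadian et al. (2022) reach $O(\sqrt M)$ from sincere rankings, with a rule that relies on the existence of stable lotteries and is not truthful. The urn mechanism is not an ordinal rule, so the lower bound does not apply to it.

**Apportionment.** Our human ends up maximizing the objective of Thiele's proportional approval voting, which here gives the D'Hondt apportionment (Brill et al., 2017). Our exchange inequality is the classical argument behind that method's lower quota property (Balinski & Young, 1982). What we add is a way to make this objective the human's own payoff.

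**Mechanism Design.** The same objective is a discrete version of the logarithmic scoring rule (Good, 1952). Scoring rules have been converted into allocation probabilities before, for example by Fiat et al. (2012).

## 2. An Efficient Mechanism without Rankings

### 2.1. Multi-Principal Bandit Apprentice

We use the model of Fickinger et al. (2020a, Section 3), with $N$ humans and $M\ge2$ arms.

- Human $h$ has a private reward function $R_h:\{1,\dots,M\}\to[0,1]$ with $\sum_a R_h(a)=1$.
- At each step the robot gives control to a human, who names an arm. The robot decides whether that pull is executed. It never observes rewards.
- The robot eventually stops and pulls a final arm $a_R$. Its strategy $\mathcal M$, which may be randomized, is called a mechanism.
- A human's policy is a randomized function of the history. Her utility is her expected total reward from all executed pulls, including the final one.

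The social welfare of arm $a$ is $w_a=\frac1N\sum_h R_h(a)$, so $\sum_a w_a=1$. Let $a^*$ be an arm of maximum welfare $w^*$, and let $W=\mathbb E[w_{a_R}]$. We write $L_k=\sum_{j=1}^k 1/j$, with $L_0=0$.

**Definition 1 (Distortion).** The distortion $\triangle(\mathcal M)$ is the supremum of $w^*/W$ over all reward profiles and all profiles of policies in which every human best-responds.

In particular, when best responses are not unique we take the worst ones.

### 2.2. The Urn Mechanism

The mechanism $\mathcal M_{\rm urn}$ has three steps.

1. Put one ticket for each arm in an urn, and select one human uniformly at random.
2. Let her name an arm $M$ times, adding a ticket for the named arm each time. When she names an arm for the $j$-th time, execute it with probability $\frac1j-\frac1{2M}$.
3. Draw one of the $2M$ tickets uniformly at random and pull that arm.

The probabilities in step 2 lie in $(0,1)$ because $1\le j\le M$. The mechanism uses $M$ demonstrations in total, whereas the original uses up to $NM$.

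**Theorem 1.** *Under $\mathcal M_{\rm urn}$ every human has a dominant strategy, and*
$$\triangle(\mathcal M_{\rm urn})\le 2\sqrt M .$$
*In particular, distortion $O(\sqrt{M\log M})$ is achievable for every number of humans.*

The proof is in Appendix A. The deduction of $\frac1{2M}$ charges the human exactly what her new ticket is worth, so her $j$-th request for arm $a$ has net value $R_h(a)/j$. She therefore spreads her requests roughly in proportion to her rewards.

**Example 1 (Three Arms).** A human with rewards $(0.6,\,0.4,\,0)$ has three best net values $0.6$, $0.4$ and $0.3$. She names the first arm twice and the second once. The final lottery is $(\frac12,\frac13,\frac16)$.

## 3. The Original Mechanism without Truthfulness

### 3.1. Manipulability of the Harmonic Mechanism

The original mechanism, which we call $\mathcal M_{\rm har}$, is Algorithm 1 of Fickinger et al. (2020b). Let $q=2^{-1/M}$.

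1. In each round $t=1,\dots,M$, every human names an arm. If she has not named it before, it is executed and its score grows by $1/t$. Otherwise nothing happens.
2. After each round, with probability $1-q$, the robot stops and pulls a uniformly random arm.
3. If it never stops in this way, which has probability $q^M=\frac12$, it pulls an arm with probability proportional to its score.

The outline in Fickinger et al. (2020a) prints $q$ as the probability in step 2. We follow the full algorithm.

A human can keep an arm from scoring by spending her turn on a repeat, and this can pay.

**Example 2 (Withholding a Ranking).** Let $R_h=(1,0,\dots,0)$. Compared with a sincere complete ranking, naming arm 1 in every round earns the same demonstration reward and gives arm 1 the same score, but lowers the total score. It is strictly better against any fixed requests of the others.

The meaning of best response also needs care. If the humans can threaten one another, the bound fails at some Nash equilibria.

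**Example 3 (Threats).** Let $M\ge6$ and $N=M-1$. Human $h$ has reward $\frac12$ for arm $h$ and $\frac12$ for arm $M$. She names arm $h$ in the first $M-1$ rounds. In the last round she names arm $M$ if everyone complied in the earlier rounds, and arm $h$ otherwise. This is a Nash equilibrium with $w^*/W\ge M/2$ (Appendix C).

### 3.2. Efficiency of the Harmonic Mechanism

For $\mathcal M_{\rm har}$ we therefore let each human choose a *plan*, that is, a sequence of $M$ arms with repeats allowed. This is the game played when the humans do not see one another's demonstrations. It is finite, so it has a mixed Nash equilibrium (Nash, 1951).

**Theorem 2.** *For every reward profile and every pure or mixed Nash equilibrium in plans, $\mathcal M_{\rm har}$ satisfies*
$$\frac{w^*}{W}\le\sqrt{2ML_M}\le\sqrt{2M(1+\ln M)} .$$
*The same bound holds if all humans demonstrate sincere complete rankings.*

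The last sentence covers the behavior that Fickinger et al. ascribe to the humans. The proof is in Appendix B. It shows that a human either gives an arm a score at least equal to her reward for it, or already expects a comparable reward from the robot's lottery. Both outcomes are good for social welfare.

## 4. Conclusion and Future Work

The welfare guarantee for multi-principal assistance games does not require eliciting true rankings. It is enough that no human can gain from a small change to her demonstrations. This gives distortion $2\sqrt M$ for the urn mechanism, and $O(\sqrt{M\log M})$ for the original mechanism at equilibria in plans. We do not claim that $\sqrt M$ is optimal under shared control. It would be interesting to determine how the best distortion depends on the number of demonstrations.

## References

Balinski, M. L. and Young, H. P. *Fair Representation: Meeting the Ideal of One Man, One Vote.* Yale University Press, 1982.

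Bhaskar, U., Dani, V., and Ghosh, A. Truthful and near-optimal mechanisms for welfare maximization in multi-winner elections. In *AAAI*, 2018.

Boutilier, C., Caragiannis, I., Haber, S., Lu, T., Procaccia, A. D., and Sheffet, O. Optimal social choice functions: A utilitarian view. *Artificial Intelligence*, 227:190–213, 2015.

Brill, M., Laslier, J.-F., and Skowron, P. Multiwinner approval rules as apportionment methods. In *AAAI*, 2017.

Ebadian, S., Kahng, A., Peters, D., and Shah, N. Optimized distortion and proportional fairness in voting. In *EC*, 2022. arXiv:2205.15760.

Fiat, A., Karlin, A. R., Koutsoupias, E., and Vidali, A. Approaching utopia: Strong truthfulness and externality-resistant mechanisms. arXiv:1208.3939, 2012.

Fickinger, A., Zhuang, S., Hadfield-Menell, D., and Russell, S. Multi-principal assistance games. arXiv:2007.09540, 2020a.

Fickinger, A., Zhuang, S., Critch, A., Hadfield-Menell, D., and Russell, S. Multi-principal assistance games: Definition and collegial mechanisms. arXiv:2012.14536, 2020b.

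Good, I. J. Rational decisions. *Journal of the Royal Statistical Society B*, 14(1):107–114, 1952.

Hadfield-Menell, D., Russell, S. J., Abbeel, P., and Dragan, A. Cooperative inverse reinforcement learning. In *NeurIPS*, 2016.

Nash, J. Non-cooperative games. *Annals of Mathematics*, 54(2):286–295, 1951.

Procaccia, A. D. and Rosenschein, J. S. The distortion of cardinal preferences in voting. In *Cooperative Information Agents*, pp. 317–331, 2006.

## A. Proof of Theorem 1

**The payoff.** A human's policy matters only when she is selected, and then no other human acts. Condition on $h$ being selected and write $u=R_h$. Let $n_a$ be the number of times she names $a$, so $\sum_a n_a=M$. Each execution is decided by a fresh coin after the request. Under any policy, her utility is therefore
$$
\mathbb E\sum_a u(a)\left[\sum_{j=1}^{n_a}\Big(\frac1j-\frac1{2M}\Big)+\frac{n_a+1}{2M}\right]
=\frac1{2M}+\mathbb E\sum_a u(a)L_{n_a}.
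$$
She can produce any of the finitely many count vectors $n$. So a policy is a best response exactly when $n$ maximizes $\sum_a u(a)L_{n_a}$ with probability one. Such policies exist and are dominant.

**The exchange.** At a maximizer, moving one request from an arm $b$ to another arm $a$ gains $u(a)/(n_a+1)$ and loses $u(b)/n_b$. Hence
$$n_b\,u(a)\le(n_a+1)\,u(b),$$
which also holds trivially if $n_b=0$ or $b=a$. Summing over $b$ gives
$$M\,u(a)\le n_a+1. \tag{1}$$

**The product.** Arm $a$ is drawn with probability $\frac{n_a+1}{2M}$, which is at least $u(a)/2$ by (1). Averaging over the selected human gives $\Pr(a_R=a^*)\ge w^*/2$, so $W\ge (w^*)^2/2$. Every arm is also drawn with probability at least $\frac1{2M}$, so $W\ge\frac1{2M}$. Multiplying the two bounds gives $W^2\ge (w^*)^2/(4M)$, that is, $w^*/W\le2\sqrt M$. ∎

## B. Proof of Theorem 2

Write $L=L_M$. Given a profile of plans, let $s_h(a)=1/t$ if $h$ first names $a$ in round $t$, and $s_h(a)=0$ if she never names it. Put
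$$
Z=\sum_{h,a}s_h(a),\qquad \pi(a)=\frac1Z\sum_h s_h(a),\qquad v_h=\sum_a\pi(a)R_h(a).
$$
A first request is always new, so $N\le Z\le NL$ for every profile of plans. Up to terms that do not depend on her plan $(x_1,\dots,x_M)$, the utility of $h$ is
$$
\sum_{t:\ x_t\text{ is new}}q^{t-1}R_h(x_t)+\tfrac12v_h. \tag{2}
$$

**The exchange.** We claim that, in equilibrium, every human $h$ and arm $a$ satisfy
$$R_h(a)\le\mathbb E[s_h(a)]+L\,\mathbb E[v_h]. \tag{3}$$
By averaging, it suffices to prove this with the plan of $h$ fixed to one that she uses with positive probability. Expectations are then over the other plans. Let $t$ be the first round in which she names $a$ or repeats an arm. It exists because there are only $M-1$ other arms.

*Suppose $x_t=a$.* Then $x_1,\dots,x_t$ are distinct, and each is worth at least $R_h(a)$ to her. Indeed, if an earlier arm $b$ were worth less, she could interchange $a$ and $b$ throughout her plan. This preserves $Z$ and gives the better arm the larger score and the larger execution probability, which strictly increases (2). Hence $tR_h(a)\le1$, that is, $R_h(a)\le s_h(a)$.

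*Suppose $x_t$ is a repeat.* Replace it by $a$. This raises $s_h(a)$ by some $\delta>0$, changes no other score, and does not lower the sum in (2). It changes $v_h$ by $\delta\,(R_h(a)-v_h)/Z'$, where $Z'=Z+\delta\in[N,NL]$ is the new total score. The deviation is not profitable, so
$$
\frac{R_h(a)}{NL}\le\mathbb E\Big[\frac{R_h(a)}{Z'}\Big]\le\mathbb E\Big[\frac{v_h}{Z'}\Big]\le\frac{\mathbb E[v_h]}N .
$$

This proves (3). Sincere complete rankings also satisfy (3), because an arm in position $t$ has reward at most $1/t$.

**The product.** Let $V=\frac1N\sum_h\mathbb E[v_h]=\sum_a\mathbb E[\pi(a)]\,w_a$. Average (3) over $h$ at $a=a^*$ and use $Z\le NL$ to get
$$w^*\le L\,\mathbb E[\pi(a^*)]+LV .$$
Multiply by $w^*$. Since $w^*\,\mathbb E[\pi(a^*)]\le V$ and $w^*\le1$, we obtain $(w^*)^2\le2LV$. Stopping is independent of the plans, so
$$
W=\frac V2+\frac1{2M}\ge\sqrt{\frac VM}\ge\frac{w^*}{\sqrt{2ML}} .
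$$
Finally, $L\le1+\ln M$. ∎

## C. Verification of Example 3

The other humans are deterministic, so it suffices to consider deviations to a fixed plan. A human who complies receives $\frac12$ from her first pull. She also receives $(N-1)q^{M-1}/2\ge(N-1)/4\ge1$ in expectation from the others' pulls of arm $M$. Her utility is thus at least $\frac32$.

If she deviates before round $M$, the others' pulls are worth nothing to her. Her own pulls are worth at most $1$ and the final pull at most $\frac12$, so she does not gain. If she deviates only in round $M$, she replaces a new favorite arm by a repeat or a worthless arm, which raises neither term of (2). The profile is therefore a Nash equilibrium.

In this equilibrium $\pi(M)=\frac1{M+1}$, so $\Pr(a_R=M)\le\frac1M$. Arm $M$ has welfare $w^*=\frac12$, and all other arms have the same smaller welfare. Hence $W$ is at most the welfare $\frac1M$ of the uniform lottery, and $w^*/W\ge M/2$. ∎
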